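# Detection thresholds of lasso-type estimators in linear Gaussian models: a sharp $(\log p)^{1/4}$ optimality gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active set estimation in a linear Gaussian model with $p$ variables and known noise covariance. An estimator must control the family-wise error rate at a fixed level, and must select each variable with a fixed probability once its coefficient exceeds a detection threshold. Lasso-type estimators threshold a linear transformation of the data. For every design, whatever its rank, and every closed convex symmetric parameter set, we prove that a lasso-type estimator matches the thresholds of any competitor up to a factor of order $(\log p)^{1/4}$. This order is reached, without any constraint on the parameter, by square designs whose condition number is polynomial in $p$. The better estimator is nonlinear and rests on an incidence bound for random slabs.

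We also treat noise made of $d$ factors with uniform random loadings and an independent part of size $\tau=p^{-\gamma}$, where $\sqrt d\ll\log p\ll d$. The optimal common threshold is equivalent to $\sqrt{2\log(p\tau)}$ if $0<\gamma<1$ and has order $d^{1/4}$ if $\gamma\geqslant1$. Lasso-type estimators need $\sqrt{2\log p}$ in both cases.

**Keywords:** Lasso, Active set estimation, Family-wise error rate, Minimax detection threshold, Factor model.

## 1 Introduction

Suppose that we observe

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Gamma),\qquad \beta\in B. \tag{1}$$

Here $X$ is a known $n\times p$ matrix with $p\geqslant2$, the matrix $\Gamma$ is known and invertible, and $B=-B$ is a nonempty closed convex subset of $\mathbb R^p$. The target is the active set $\mathcal A=\{i\mid\beta_i\neq0\}$.

Two levels $\alpha,\eta\in\,]0,1/4]$ are fixed throughout. An estimator $\hat{\mathcal A}$, possibly randomised, *attains* the detection thresholds $c\in\,]0,+\infty[^p$ if

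$$\mathbb P_\beta(\hat{\mathcal A}\subset\mathcal A)\geqslant1-\alpha\quad\text{for all }\beta\in B, \tag{2}$$

$$\mathbb P_\beta(i\in\hat{\mathcal A})\geqslant1-\eta\quad\text{for all }i\text{ and all }\beta\in B\text{ with }|\beta_i|\geqslant c_i. \tag{3}$$

Condition (2) is strong control of the family-wise error rate (FWER).

Given a $p\times n$ matrix $W$ and numbers $s_i>0$, we call *lasso-type* the estimator

$$\hat{\mathcal A}=\{i\mid |(WY)_i|>s_i\}. \tag{4}$$

It is the support of the minimiser of $b\mapsto\frac12|WY-b|^2+\sum_is_i|b_i|$.

We speak of *small dimension* when $B=\mathbb R^p$ and $X$ has rank $p$. In that setting Tardivel, Servien and Concordet (preprint; TSC below) orthogonalise $X$ by a linear transformation and then apply the lasso, which gives (4) with $WX=Id_p$. As with the preconditioning of Jia and Rohe (2012), the irrepresentable condition is no longer needed. TSC calibrate the tuning parameter so that (2) holds and obtain one threshold per variable. Their numerical work uses criterion (3); their $\eta/p$ is our $\eta$. They prove that their transformation is the best orthogonalising one (see also Tardivel et al., 2021).

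Two questions remain. How much could an estimator of a different kind gain? And does the approach extend to $n<p$, as their conclusion suggests?

Existing optimality results restrict either the competitors or the dependence. Lehmann et al. (2005) prove maximin properties among monotone procedures. Meinshausen et al. (2011) compare a permutation procedure with an oracle that thresholds $p$-values. Fromont et al. (2016) and Butucea et al. (2018) obtain minimax rates for independent coordinates. Rosset et al. (2018) compute optimal procedures for a few hypotheses.

For an arbitrary design, a linear estimator is nearly optimal for each coefficient taken alone (Donoho, 1994). A union bound then loses a factor $\sqrt{\log p}$, as in Juditsky and Nemirovski (2020). We know of no better published bound for (2)–(3) that holds for all designs.

This article shows that the exact worst-case factor has order $(\log p)^{1/4}$. The upper bound holds for all $X$ and $B$, so it covers for example an $\ell^1$ ball with $n<p$. The lower bound holds in the setting of TSC. In particular, calibration by the exact quantile of a maximum, even with optimal weights, can lose an unbounded factor.

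Section 2 deals with the particular case of estimators that also report signs, for which almost nothing is lost in small dimension. Section 3 gives the general upper bound. In section 4 we construct a nonlinear estimator and show that this bound is sharp. Section 5 computes the optimal threshold for random factor noise. The proofs are in the appendix.

The letter $C$ denotes positive constants that depend only on $\alpha$ and $\eta$. We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the $\mathcal N(0,1)$ distribution function, $z_u=\Phi^{-1}(u)$ and $\log_+=\max(\log,0)$.

## 2 Sign-control case

In small dimension, the maximum likelihood estimator

$$\hat\beta=\beta+Z,\qquad Z\sim\mathcal N(0,\Sigma),\qquad\Sigma=(X^T\Gamma^{-1}X)^{-1},$$

is sufficient. The attainable thresholds therefore depend only on $\Sigma$. Every positive definite $\Sigma$ occurs, with $n=p$, $\Gamma=Id_p$ and $X=\Sigma^{-1/2}$. We set $\sigma_i^2=\Sigma_{ii}$.

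An estimator *controls signs* if it attaches a sign to each selected variable and if, for every $\beta$, with probability at least $1-\alpha$, all selected coefficients are nonzero and have the announced signs.

**Proposition 1** *Consider the small-dimensional setting.*

1. *A lasso-type estimator that attains some thresholds can be given signs so that it controls signs.*
2. *Suppose that an estimator controls signs and attains $c$. For every $t\geqslant1$ there exist $s_i\leqslant(1+t^{-2})c_i+Ct\sigma_i$ such that*
$$\mathbb P(\forall i,\ |Z_i|\leqslant s_i)\geqslant1-\alpha. \tag{5}$$
*The estimator (4) with $WY=\hat\beta$ then attains the thresholds $s_i+\sigma_iz_{1-\eta}$.*

Thus, for each variable with $c_i/\sigma_i$ large, the estimators of TSC match any sign-controlling competitor to first order. Condition (2) is much weaker than sign control, because it protects only the coefficients that are exactly zero.

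## 3 General case

The matrix $X$ and the set $B$ in (1) are now arbitrary, and competitors need not control signs. Set

$$K_p=2(\log_22p)^{1/4}.$$

**Theorem 1** *If some estimator attains $c$, there exists a $p\times n$ matrix $W$ such that*

$$\sup_{\beta\in B}\ \mathbb E_\beta\max_{i}\frac{|(WY)_i-\beta_i|}{c_i}\leqslant K_p. \tag{6}$$

*Consequently, the lasso-type estimator with $s_i=K_pc_i/\alpha$ attains $(\alpha^{-1}+\eta^{-1})K_p\,c$. In small dimension one can take $WY=\hat\beta$, which gives an estimator of TSC.*

Of the competitor, the proof uses only the test of $\beta=0$ that rejects when $\hat{\mathcal A}\neq\emptyset$. This reduction to a single test also appears in Fromont et al. (2016).

The search for $W$ is a convex problem. Its dual variables are couplings of the noise with a random index, as in Fernique's description of Gaussian suprema (see Zadik, 2026, for a recent use). Each coupling defines a prior on $B$. The next lemma bounds the size of this prior by the second-moment method (Ingster and Suslina, 2003). After whitening and rescaling, we may assume that $\Gamma=Id_n$ and $c=(1,\dots,1)$.

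**Lemma 1** *Assume that $\Gamma=Id_n$ and that some estimator attains $(1,\dots,1)$. Let $g\sim\mathcal N(0,Id_n)$, and let $J$ be a random variable with at most $2p$ values, defined on the same space as $g$. Suppose that for each value $j$ of positive probability there is $\beta^j\in B$ with $X\beta^j=\mathbb E[g\mid J=j]$. Then $\mathbb E\|\beta^J\|_\infty\leqslant K_p$.*

## 4 Comparison with other active set estimators

In this section and the next one we work in small dimension, with

$$\Sigma=VV^T+\tau^2Id_p,\qquad\text{that is,}\qquad\hat\beta=\beta+Vg+\tau\xi. \tag{7}$$

The known $p\times d$ matrix $V$ has rows $v_1,\dots,v_p$. The vectors $g\in\mathbb R^d$ and $\xi\in\mathbb R^p$ are independent and standard Gaussian. Under a sparsity assumption, such factors can be estimated and removed (Fan et al., 2012). Here $\beta$ is arbitrary, so it can imitate the factors.

### 4.1 A protected estimator

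The matrix $V$ is drawn once, before the experiment, under the following assumption.

**(H)** The vectors $v_i$ are independent and lie in the unit ball of $\mathbb R^d$. The orthogonal projection of each $v_i$ on any subspace of dimension $k=\lfloor\sqrt d\rfloor$ has a density bounded by $L^k$.

For $d\geqslant4$, the uniform distribution on the unit sphere satisfies (H) with $L=\sqrt d$. Indeed, its $k$-dimensional marginal density is at most $\pi^{-k/2}\Gamma(d/2)/\Gamma((d-k)/2)\leqslant(d/2\pi)^{k/2}$, where $\Gamma$ here is Euler's function.

**Theorem 2** *Assume (H), with $4\leqslant d\leqslant p\leqslant e^d$ and $1\leqslant L\leqslant p^2$, and let $0<\tau\leqslant d^{-1/2}$. With probability at least $1-1/p$ over $V$, some estimator in model (7) attains the thresholds*

$$c_1=\dots=c_p=\sqrt{2\log_+(pL\tau)}+Cd^{1/4}.$$

The idea is as follows. The data reveal $\beta$ modulo the range of $V$, up to the small noise $\tau\xi$. Only a point of $\mathbb R^d$ remains uncertain, and each hypothesis $\beta_i=0$ places this point in a thin slab. Multiplicity is costly only at points that lie in many slabs. At such a point, a single chi-square test can protect all these hypotheses together.

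Fisher's protected test, the logical constraints of Shaffer (1986) and the partitioning principle (Finner and Strassburger, 2002) use related ideas. The difficulty here is to preserve power: the chi-square tests attached to one hypothesis must be few enough to be all rejected, for every position of the slabs. The next lemma provides this.

For $b\in\mathbb R^p$ and $\delta>0$, set

$$S_i(b)=\{x\in\mathbb R^d\mid|\langle v_i,x\rangle+b_i|\leqslant2\delta\}.$$

A *tube* is the set of points within distance $1$ of an affine subspace of dimension at most $k-1$.

**Lemma 2** *Assume (H). Let $\Lambda\subset\mathbb R^d$ be a fixed set of $N\geqslant3$ points, and let*

$$D=\log(ep)\left(16k\log N+768\,kL\delta\,p^{1+3/k}\right).$$

*With probability at least $1-1/p$, for every $b\in\mathbb R^p$ there are sets $Q_i(b)\subset\Lambda\cap S_i(b)$ such that*

1. *each $Q_i(b)$ is covered by at most $1+\log_2N$ tubes;*
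2. *each $x\in\Lambda$ belongs to $S_i(b)\setminus Q_i(b)$ for at most $D$ indices $i$.*

The closest results known to us are the incidence counts for hyperplanes with generic normals (Whiteley, 1989) and the list-decoding bounds for random linear codes (Rudra and Wootters, 2014). The proof uses neither.

We now define the estimator. Set

$$a=\min(\alpha,\eta)/4,\qquad\delta=\max\{\tau,1/(pL)\}\sqrt{2\log(2p/a)},\qquad\ell=d/a.$$

Let $\Lambda$ be a $\delta$-net of $[0,\ell]^d$ with $3\leqslant N\leqslant(2+\ell\sqrt d/\delta)^d$ points. Almost surely $V$ has rank $d$, so we can write $\hat\beta=V\hat\theta+R$ with $V^TR=0$ in a unique way.

Cut $\mathbb R^d$ into cubes of side $\ell$, using a grid with an independent uniform shift. Let $o+[0,\ell[^d$ be the cube that contains $\hat\theta$, and let $b=R+Vo$. The *protected estimator* selects $i$ when both of the following conditions hold:

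$$|\hat\beta_i|>\delta+\sqrt{2\log(2D/a)}, \tag{8}$$

$$\forall x\in Q_i(b),\qquad|\hat\theta-o-x|>\rho:=\sqrt d+\sqrt{2\log(1/a)}+\delta. \tag{9}$$

### 4.2 Comparison with lasso-type estimators

Let $p=2^d$ and index the variables by the subsets $F$ of $\{1,\dots,d\}$. Let $V^0$ be the matrix with rows $v_F^0=\mathbf 1_F/\sqrt d$.

**Theorem 3** *Let $d$ be large enough, depending on $\alpha$ and $\eta$. Let $\zeta\in[1/p,1/10]$ and $\tau=\zeta/p$. There exist vectors $v_F$ in the unit ball, with $|v_F-v_F^0|\leqslant2\zeta$, such that the following statements hold.*

1. *For $\Sigma=VV^T+\tau^2Id_p$, some estimator attains the common threshold $C(\log p)^{1/4}$.*
2. *For the same $\Sigma$, if a lasso-type or a sign-controlling estimator attains $c$, then $c_F\geqslant\sqrt{\log p}/C$ for more than half of the variables.*
3. *For $\Sigma^0=V^0(V^0)^T+\tau^2Id_p$, the conclusion of statement 2 holds for every estimator.*

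Statements 1 and 2 show that the order of $K_p$ in theorem 1 cannot be improved. This remains true if threshold vectors are compared through any fixed $L^q$ norm, as in TSC. For $\zeta=1/10$, the condition number of $\Sigma$ is at most $1+100p^3$.

Statement 3 shows that the optimal threshold is very unstable. For $\zeta=1/p$, the entries of $\Sigma$ and $\Sigma^0$ differ by at most $4/p$, and the two values of $\mathbb E\|Z\|_\infty$ differ by at most $2\sqrt d/p$. Yet the optimal common thresholds differ by a factor of order $(\log p)^{1/4}$.

## 5 Application to factor noise: the effective number of tests

Let $c^{\rm opt}$ be the infimum of the common thresholds $c_1=\dots=c_p$ attained by some estimator. Let $c^{\rm lasso}$ be the same infimum over lasso-type estimators.

**Theorem 4** *In model (7), let the $v_i$ be independent and uniform on the unit sphere, and let $\tau=p^{-\gamma}$ with $\gamma>0$ fixed. Suppose that $d\to\infty$, $\sqrt d/\log p\to0$ and $(\log p)/d\to0$. Then, in probability over $V$,*

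$$\frac{c^{\rm lasso}}{\sqrt{2\log p}}\longrightarrow1\qquad\text{and}\qquad\frac{c^{\rm opt}}{\sqrt{2\log p}}\longrightarrow\sqrt{\max(1-\gamma,0)}.$$

*If $\gamma\geqslant1$, the ratio $c^{\rm opt}/d^{1/4}$ and its inverse are bounded in probability.*

In this regime all pairwise correlations tend to zero, so the maximum of the $|Z_i|$ behaves to first order like that of $p$ independent variables. For $\gamma<1$, the best estimator nevertheless pays the Bonferroni price of only $p\tau$ tests.

## 6 Conclusions

With a known covariance and a fixed power per variable, thresholding a well-chosen linear transformation is optimal up to a factor of order $(\log p)^{1/4}$. This holds for every design and every closed convex symmetric parameter set, and the order is exact. In small dimension, a first-order gain is possible only by giving up the signs of the selected variables.

The protected estimator is a theoretical construction. It searches a very large net and relies on exact knowledge of the covariance. Theorem 1 does not cover exact sparsity or positivity constraints, since these sets are not both convex and symmetric. Finally, we have not determined the optimal thresholds of each individual design. Theorem 3 shows that a formula for them must be sensitive to very small changes in $\Sigma$.

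## 7 Appendix

**Proof (Proposition 1)** *Statement 1.* If $(WX)_{ij}\neq0$ for some $j\neq i$, then $\beta=te_j$ violates (2) for large $t$. So $WX$ is diagonal. If $(WX)_{ii}=0$, the probability of selecting $i$ does not depend on $\beta$, which contradicts $\alpha<1-\eta$.

After rescaling the rows of $W$ and the $s_i$, we may therefore assume that $WX=Id_p$. Give a selected variable $i$ the sign of $(WY)_i$. Any error implies $|(W\varepsilon)_i|>s_i$ for some $i$. By (2) at $\beta=0$, this has probability at most $\alpha$.

*Statement 2.* Draw $\beta\sim\mathcal N(\mu,t^2\Sigma)$ with $\mu_i=c_i+2t\sigma_i$. Set $m=\mathbb E[\beta\mid Y]$ and $\kappa=t/\sqrt{1+t^2}$. Then $Z'=(m-\beta)/\kappa$ has distribution $\mathcal N(0,\Sigma)$ and is independent of $Y$ and of the estimator's randomisation. Moreover, $m_i$ is Gaussian with mean $\mu_i$ and variance at most $t^2\sigma_i^2$.

Let $E_i$ be the event that $i$ is selected with a positive sign and that $m_i\leqslant c_i+4t\sigma_i$. When $\beta_i\geqslant c_i$, a positive selection has probability at least $1-\eta-\alpha\geqslant1/2$. Hence

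$$\mathbb P(E_i)\geqslant\Phi(2)/2-\Phi(-2)>0.45.$$

Set $r_i=(c_i+4t\sigma_i)/\kappa$. If $E_i$ occurs and $Z'_i>r_i$, then $\beta_i<0$ and a sign is wrong. Apply this to the first index $i$ with $Z_i'>r_i$. Independence gives $0.45\,\mathbb P(\exists i,\ Z_i'>r_i)\leqslant1/4$, so $\mathbb P(\forall i,\ Z_i\leqslant r_i)\geqslant4/9$.

Let $s_i=r_i+\sigma_i(z_{1-\alpha/2}+z_{5/9})$. The Gaussian isoperimetric inequality gives $\mathbb P(\forall i,\ Z_i\leqslant s_i)\geqslant1-\alpha/2$, and (5) follows by symmetry. The bound on $s_i$ follows from $1/\kappa\leqslant1+t^{-2}\leqslant2$. Finally, (5) implies (2), and (3) holds at $s_i+\sigma_iz_{1-\eta}$ because $Z_i\sim\mathcal N(0,\sigma_i^2)$. □

**Proof (Lemma 1)** Write $\pi_j=\mathbb P(J=j)$ and $m_j=\mathbb E[g\mid J=j]$. Jensen's inequality gives $\pi_je^{\langle u,m_j\rangle}\leqslant e^{|u|^2/2}$ for every $u$. Taking $u=m_j$, we obtain

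$$|m_j|^2\leqslant2\log(1/\pi_j). \tag{10}$$

Fix $t\geqslant1$ such that $q=\mathbb P(\|\beta^J\|_\infty\geqslant t)>0$. Let $J'$ and $J''$ be independent copies of $J$ conditioned on this event. Consider the prior $\beta=\pm\beta^{J'}/t$, with an independent uniform sign. It is supported on $\{\beta\in B\mid\|\beta\|_\infty\geqslant1\}$.

The event $\{\hat{\mathcal A}\neq\emptyset\}$ has probability at least $3/4$ under this prior, and at most $1/4$ under $\beta=0$. The two distributions of $Y$ are thus at total variation distance at least $1/2$. Their chi-square divergence is at least $1$, which reads

$$2\leqslant\mathbb E\cosh\left(\langle m_{J'},m_{J''}\rangle/t^2\right). \tag{11}$$

The function $\cosh-1$ is nonnegative and convex. Hence, for every $u$,

$$\mathbb E\cosh\langle u,m_{J'}\rangle-1\leqslant\frac{\mathbb E\cosh\langle u,m_J\rangle-1}q\leqslant\frac{e^{|u|^2/2}-1}q\leqslant e^{|u|^2/(2q)}-1.$$

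Take $u=m_{J''}/t^2$. With (10) and (11), this gives $2\leqslant\mathbb E\big[\pi_{J''}^{-1/(qt^4)}\big]$.

We have $\mathbb E[1/\pi_{J''}]\leqslant2p/q$. If $qt^4\geqslant1$, Jensen's inequality therefore yields $2\leqslant(2p/q)^{1/(qt^4)}$. So in all cases

$$qt^4\leqslant\log_2(2p/q)\leqslant q^{-1}\log_22p,$$

where the last step uses $\log2p\geqslant1$ and $1+\log(1/q)\leqslant1/q$. Thus $q\leqslant(K_p/2)^2/t^2$. Since $K_p/2\geqslant1$,

$$\mathbb E\|\beta^J\|_\infty\leqslant\int_0^\infty\min\{1,(K_p/2)^2/t^2\}\,dt=K_p.\qquad□$$

We use twice the minimax theorem of Sion (1958). For a continuous function that is convex in $w$ and concave in $z$, with $w$ in a convex set and $z$ in a compact convex set, it states that $\inf_w\max_z=\sup_z\inf_w$.

**Proof (Theorem 1)** We may assume that $\Gamma=Id_n$ and $c_i=1$. Suppose first that $B$ is compact. Let $j$ range over $\{\pm1,\dots,\pm p\}$ and set $e_{-i}=-e_i$. For a family $w=(w_j)$ of vectors in $\mathbb R^n$, define

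$$h_j(w_j)=\max_{\beta\in B}\langle e_j-X^Tw_j,\beta\rangle,\qquad G(w)=\mathbb E\max_j\{\langle w_j,g\rangle+h_j(w_j)\},$$

where $g\sim\mathcal N(0,Id_n)$.

Let $\mathcal M$ be the set of families $(\pi_j,\mu_j)=(\mathbb E\varphi_j(g),\mathbb E[\varphi_j(g)g])$, where the $\varphi_j$ are measurable, nonnegative and sum to one. This set is convex. It is compact by weak-* compactness in $L^\infty$. We have

$$G(w)=\max_{(\pi,\mu)\in\mathcal M}\sum_j\{\langle w_j,\mu_j\rangle+\pi_jh_j(w_j)\}.$$

Exchange the infimum over $w$ with this maximum. The terms with $\pi_j=0$ vanish. For the others, set $m_j=\mu_j/\pi_j$. A second exchange gives

$$\inf_{w_j}\{\langle w_j,m_j\rangle+h_j(w_j)\}=\max\{\langle e_j,\beta\rangle\mid\beta\in B,\ X\beta=m_j\},$$

with $\max\emptyset=-\infty$. If $J$ satisfies $\mathbb P(J=j\mid g)=\varphi_j(g)$, then $m_j=\mathbb E[g\mid J=j]$. Lemma 1 now shows that $\inf G\leqslant K_p$.

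The function $G$ is convex. By the symmetry of $B$ and $g$, it is invariant under $(w_j)\mapsto(-w_{-j})$. We may thus restrict the infimum to families with $w_{-i}=-w_i$. If $W$ has rows $w_1,\dots,w_p$, then

$$\sup_{\beta\in B}\mathbb E_\beta\|WY-\beta\|_\infty\leqslant\mathbb E\max_i\{|\langle w_i,g\rangle|+h_i(w_i)\}=G(w).$$

For a general $B$, apply this to $B_r=\{\beta\in B\mid|\beta|\leqslant r\}$. The sets

$$\Big\{W\ \Big|\ \sup_{\beta\in B_r}\mathbb E_\beta\|WY-\beta\|_\infty\leqslant K_p+1/r\Big\},\qquad r=1,2,\dots,$$

are nonempty, closed and decreasing. They are bounded, as one sees by taking $\beta=0$. Any matrix in their intersection satisfies (6).

By Markov's inequality, the maximum in (6) is smaller than $K_p/\alpha$ with probability at least $1-\alpha$, which gives (2). It is smaller than $K_p/\eta$ with probability at least $1-\eta$, which gives (3) at the stated thresholds.

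In small dimension, (6) forces $WX=Id_p$. Then $WY-\hat\beta$ is centred and independent of $\hat\beta$. By Jensen's inequality, replacing $WY$ by $\hat\beta$ preserves (6). □

**Proof (Lemma 2)** Write $D=D_0\log(ep)$ and fix $b$. Start from $P_i=\Lambda\cap S_i(b)$ and $Q_i=\emptyset$. Repeat the following operations as long as one of them is possible.

(a) If a point belongs to at least one and at most $D$ of the sets $P_i$, delete it from all of them.

(b) If a tube contains at least half of a nonempty set $P_i$, move these points from $P_i$ to $Q_i$.

Operation (a) occurs at most once for each point. Operation (b) occurs at most $1+\log_2N$ times for each index. So both conclusions hold if the process ends with all the $P_i$ empty. We make the choices by a fixed rule that depends only on the initial sets, so that $Q_i(b)$ is measurable in $b$.

Suppose that the process ends with $P=\bigcup_iP_i\neq\emptyset$. We show that this implies an unlikely event that does not involve $b$.

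Each point of $P$ lies in more than $D$ of the sets $P_i$. The proportions $f_i=|P_i|/|P|$ therefore have a sum larger than $D$. Since $\sum_{j\leqslant p}1/j\leqslant\log(ep)$, there is $j\leqslant p$ such that $j$ indices satisfy $f_i\geqslant D_0/j$. Set

$$h=\lceil j/2\rceil,\qquad m=\lfloor16kh/D_0\rfloor.$$

Call $(x_0,\dots,x_k)$ *wide* if each $x_l$ with $l\geqslant1$ is at distance more than $1$ from the affine hull of $x_0,\dots,x_{l-1}$. Draw independent uniform points of $P$. For each of our $j$ indices $i$, build a wide tuple in $P_i$ by keeping every draw that extends it.

Because (b) is impossible, each draw extends the tuple with probability at least $f_i/2$. The expected number of draws needed is at most $2(k+1)j/D_0\leqslant8kh/D_0$. By Markov's inequality, $m$ draws suffice with probability at least $1/2$. Some outcome of the $m$ draws therefore completes the tuples of at least $h$ indices. Since $P_i\subset S_i(b)$, the following event occurs.

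$\mathcal B_h$: there are a sequence of $m$ points of $\Lambda$ and $h$ distinct indices such that, for each of these indices $i$, some wide tuple taken from the sequence satisfies

$$|\langle v_i,x_l-x_0\rangle|\leqslant4\delta,\qquad l=1,\dots,k. \tag{12}$$

It remains to bound $\mathbb P(\mathcal B_h)$. For a fixed wide tuple, the vectors $x_l-x_0$ span a parallelepiped of $k$-dimensional volume larger than $1$. Thus (12) confines the projection of $v_i$ on their span to a set of volume at most $(8\delta)^k$. By (H), it has probability at most $(8L\delta)^k$. Independence and a union bound give

$$\mathbb P(\mathcal B_h)\leqslant N^m\left[p\,m^{k+1}(8L\delta)^k\right]^h.$$

The definition of $D_0$ yields $N^m\leqslant e^h$, $m\leqslant p$ and $8L\delta m\leqslant p^{-3/k}/6$. Hence

$$\mathbb P(\mathcal B_h)\leqslant(e\,6^{-k}/p)^h\leqslant(2p)^{-h}.$$

The sum over $h\geqslant1$ is at most $1/p$. □

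**Proof (Theorem 2)** Fix $V$ of rank $d$ for which lemma 2 holds. The assumptions give $p^{-3}\leqslant\delta\leqslant C$, $\log N\leqslant Cd^2$ and $p^{3/k}\leqslant e^{6\sqrt d}$. Therefore

$$\sqrt{2\log(2D/a)}\leqslant\sqrt{2\log_+(pL\tau)}+Cd^{1/4}. \tag{13}$$

Fix $\beta$ and set $\theta=\hat\theta-g$. Then $V\theta+R=\beta+\tau\xi$ with $V^TR=0$, so $\theta$ and $R$ depend only on $\xi$.

The points $\theta$ and $\hat\theta$ lie in different cubes with probability at most $\mathbb E\|g\|_1/\ell\leqslant a$. Also, $\mathbb P(\tau\|\xi\|_\infty>\delta)\leqslant a$. At a cost of $2a$ in each error probability, we may thus define $o$ from $\theta$ instead of $\hat\theta$, and assume that $\tau\|\xi\|_\infty\leqslant\delta$.

Condition on $\xi$ and on the grid. Then $\theta$, $o$, $b$ and the sets $Q_i=Q_i(b)$ are fixed, while $g$ is still standard Gaussian. Moreover,

$$|\langle v_i,\theta-o\rangle+b_i-\beta_i|\leqslant\delta\qquad\text{for all }i. \tag{14}$$

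*False selections.* Choose $x^*\in\Lambda$ within distance $\delta$ of $\theta-o$. By (14), $x^*\in S_i(b)$ for every $i\notin\mathcal A$.

If such an index has $x^*\in Q_i$, its selection requires $|\hat\theta-o-x^*|>\rho$, and hence $|g|>\sqrt d+\sqrt{2\log(1/a)}$. This single event has probability at most $a$.

By lemma 2, at most $D$ other indices lie outside $\mathcal A$. For them $|\hat\beta_i|\leqslant\delta+|\langle v_i,g\rangle|$, so the probability that one of them satisfies (8) is at most $a$. The FWER is thus at most $4a\leqslant\alpha$.

*Detection.* Suppose that $|\beta_i|\geqslant c$, where $c=\sqrt{2\log_+(pL\tau)}+C_0d^{1/4}$. If $C_0$ is large enough, (13) shows that (8) holds with probability at least $1-a$.

For $x\in Q_i$, set $u=\theta-o-x$. By (14) and $x\in S_i(b)$, we have $|u|\geqslant|\langle v_i,u\rangle|\geqslant c-3\delta$. By lemma 2, there is a fixed family of at most $1+\log_2N$ linear subspaces $E$, of dimension at most $k$, such that each of these vectors $u$ is within distance $1$ of one of them.

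Let $\Pi_E$ be the orthogonal projection on $E$. By Gaussian concentration and a union bound, with probability at least $1-a$,

$$|g|^2\geqslant d-C\sqrt d\qquad\text{and}\qquad\max_E|\Pi_Eg|^2\leqslant C\sqrt d.$$

On this event, take $E$ such that $u'=\Pi_Eu$ satisfies $|u-u'|\leqslant1$. Then

$$|g+u'|^2\geqslant|g|^2-2|\Pi_Eg|^2+\tfrac12|u'|^2\geqslant d-C\sqrt d+\tfrac12(c-3\delta-1)^2.$$

Since $(\rho+1)^2\leqslant d+C\sqrt d$, a large enough $C_0$ gives $|g+u'|>\rho+1$. Hence $|\hat\theta-o-x|=|g+u|>\rho$ for all $x\in Q_i$, which is (9). The probability of missing $i$ is at most $4a\leqslant\eta$. □

The next lemma is a particular case of theorem 1.4 of Frankl and Rödl (1987).

**Lemma A (Frankl and Rödl)** *There is $\epsilon_0>0$ with the following property for all large $d$. If two families $\mathcal F,\mathcal G$ of subsets of $\{1,\dots,d\}$ satisfy $|F\cap G|\neq\lceil d/3\rceil$ for all $F\in\mathcal F$ and $G\in\mathcal G$, then $|\mathcal F||\mathcal G|\leqslant4^de^{-\epsilon_0d}$.*

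**Proof (Theorem 3)** *Statement 1.* Set $v_F=(1-\zeta)v_F^0+\zeta u_F$, where the $u_F$ are independent and uniform on the unit sphere. Assumption (H) holds with $L=\sqrt d/\zeta\leqslant p^2$, and $pL\tau=\sqrt d$. Fix a realisation for which theorem 2 applies.

*Statement 2.* Proposition 1 with $t=1$ gives $s_F\leqslant2c_F+C$ satisfying (5). Suppose that $s_F\leqslant\sqrt d/6$ for at least half of the sets $F$.

The set $F^*=\{l\mid g_l>0\}$ is uniformly distributed, so $s_{F^*}\leqslant\sqrt d/6$ with probability at least $1/2$. On the other hand,

$$\frac{Z_{F^*}}{\sqrt d}\geqslant\frac1d\sum_l\max(g_l,0)-\frac{|g|}{5\sqrt d}-\frac{|\xi_{F^*}|}{\sqrt d}.$$

The right side tends in probability to $(2\pi)^{-1/2}-1/5>1/6$. Hence $\mathbb P(Z_{F^*}>s_{F^*})\geqslant1/2-o(1)$, which contradicts (5). Therefore $c_F\geqslant\sqrt d/12-C$ for more than half of the sets $F$.

*Statement 3.* Fix $\lambda>0$ with $\lambda^2=\epsilon_0/5$. Suppose that an estimator attains $c$, with $c_F\leqslant\lambda\sqrt d/24$ for at least half of the sets $F$. Draw a uniform subset $G$ and set

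$$\beta_F=\lambda\left(\lceil d/3\rceil-|F\cap G|\right)/\sqrt d.$$

A proportion $1-o(1)$ of the pairs $(F,G)$ satisfy $|F\cap G|\leqslant7d/24$, and hence $\beta_F\geqslant\lambda\sqrt d/24$. By (3), $\mathbb E|\hat{\mathcal A}|\geqslant(3/8-o(1))p$. By (2), the event

$$E=\left\{|\hat{\mathcal A}|\geqslant p/20\ \text{ and }\ |F\cap G|\neq\lceil d/3\rceil\text{ for all }F\in\hat{\mathcal A}\right\}$$

then has probability at least $3/8-1/20-1/4-o(1)\geqslant1/20$.

If $G$ and $\hat{\mathcal A}$ were independent, lemma A would bound the probability of $E$ by $20e^{-\epsilon_0d}$. The data processing inequality therefore gives the mutual information bound

$$I(G;\hat{\mathcal A})\geqslant(\epsilon_0d-\log20)/20-\log2.$$

However, $\hat\beta$ is a function of $g-\lambda\mathbf 1_G$ and $\xi$. So

$$I(G;\hat{\mathcal A})\leqslant I(G;g-\lambda\mathbf 1_G)\leqslant\lambda^2d/8=\epsilon_0d/40.$$

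These two bounds are incompatible for large $d$. □

**Proof (Theorem 4)** *Lasso-type estimators.* The Bonferroni inequality gives $c^{\rm lasso}\leqslant(1+o(1))\sqrt{2\log p}$. With probability at least $1-1/p$,

$$\max_{i\neq j}|\langle v_i,v_j\rangle|\leqslant\sqrt{6(\log p)/d}=o(1).$$

Slepian's inequality then shows that $\max_iZ_i\geqslant(1-o_{\mathbb P}(1))\sqrt{2\log p}$. Proposition 1, with $t$ arbitrarily large, gives the matching lower bound on $c^{\rm lasso}$.

*Upper bounds on $c^{\rm opt}$.* They follow from theorem 2 with $L=\sqrt d$, since $d^{1/4}=o(\sqrt{\log p})$.

*Lower bound of order $d^{1/4}$.* Let $c=\lambda d^{1/4}$ with $\lambda>0$ fixed. Draw $I$ uniformly and set $\beta=cVv_I$, so that $\beta_I=c$. Then $\hat\beta$ is a function of $cv_I+g$ and $\xi$.

As in lemma 1, if $c$ is attained, the chi-square divergence between the distributions of $cv_I+g$ and $g$ is at least $1$. This divergence equals $p^{-2}\sum_{i,j}e^{c^2\langle v_i,v_j\rangle}-1$. Its expectation over $V$ is at most

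$$e^{c^2}/p+e^{c^4/(2d)}-1=e^{\lambda^4/2}-1+o(1).$$

Markov's inequality gives the claim when $\lambda\to0$.

*Lower bound for $\gamma<1$.* Fix $0<a_1<a_2<1-\gamma$. Choose $t$ and $r$ such that, with $\kappa^2=t^2/(1+t^2)$,

$$\gamma+a_2/\kappa^2<r<1.$$

Set $c=\sqrt{2a_1\log p}$, $\mu=\sqrt{2a_2\log p}$ and $h=\tau/\sqrt{\log p}$. We show that, with probability tending to one, $c$ is not attained.

*Step 1: a prior with hidden zeros.* Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Let $\mathcal N_h(x,\sigma^2)$ be the distribution on $h\mathbb Z$ with weights proportional to $\phi_\sigma(\cdot-x)$. The Poisson summation formula gives, uniformly in $x$ and in $\sigma^2\geqslant\tau^2/2$,

$$h\sum_{z\in h\mathbb Z}\phi_\sigma(z-x)=1+O\big(e^{-2\pi^2\sigma^2/h^2}\big)=1+O(p^{-9}). \tag{15}$$

This is the smoothing property of lattice Gaussians (Micciancio and Regev, 2007).

Draw $\theta\sim\mathcal N(0,t^2Id_d)$ and set $x_i=\mu+\langle v_i,\theta\rangle$. Then draw independently $\beta_i\sim\mathcal N_h(x_i,\tau^2)$. With $y=\theta+g$ and $\omega_i=\beta_i+\tau\xi_i-x_i$, we have $\hat\beta_i=\mu+\langle v_i,y\rangle+\omega_i$. Moreover,

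$$\phi_\tau(\beta_i-x_i)\,\phi_\tau(\omega_i-\beta_i+x_i)=\phi_{\sqrt2\tau}(\omega_i)\,\phi_{\tau/\sqrt2}(\beta_i-x_i-\omega_i/2).$$

By (15), we change the joint distribution by $O(p^{-8})$ in total variation, uniformly in $V$, if we assume the following. The vector $\omega\sim\mathcal N(0,2\tau^2Id_p)$ is independent of $(V,\theta,y)$. Given all these variables, the $\beta_i$ are independent with distributions $\mathcal N_h(x_i+\omega_i/2,\tau^2/2)$. We work under this modified distribution.

*Step 2: each coefficient may be zero.* Let $\mathcal H$ be the $\sigma$-field generated by $V$, $y$, $\omega$, $|\theta|$ and $\langle\theta,y\rangle$. The vector $\hat\beta$ is $\mathcal H$-measurable. Set $q_i=\mathbb P(\beta_i=0\mid\mathcal H)$.

Given $\mathcal H$, the component $\theta^\perp$ of $\theta$ orthogonal to $y$ is uniform on a sphere. By the law of large numbers, $|\theta^\perp|^2/d\to\kappa^2$. Hence

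$$\langle v_1,\theta\rangle=A+A'U,$$

where $A=O_{\mathbb P}(1)$ and $A'=\kappa+o_{\mathbb P}(1)$ are $\mathcal H$-measurable. The conditional density of $U$ is $((2\pi)^{-1/2}+o(1))(1-u^2/(d-1))_+^{(d-4)/2}$. Since $\mu^2=o(d)$,

$$\mathbb P(|x_1+\omega_1/2|\leqslant\tau\mid\mathcal H)=\tau\exp\left(-(1+o_{\mathbb P}(1))\frac{\mu^2}{2\kappa^2}\right).$$

On the event $\{|x_1+\omega_1/2|\leqslant\tau\}$, the conditional probability that $\beta_1=0$ is at least $1/(5\sqrt{\log p})$ for large $p$. Thus $q_1\geqslant p^{-\gamma-a_2/\kappa^2-o_{\mathbb P}(1)}$, and

$$\mathbb P(q_1<p^{-r})\to0. \tag{16}$$

*Step 3: a weighted count of the zeros.* Define

$$T_i=q_i^{-1}\mathbf 1\{\beta_i=0,\ q_i\geqslant p^{-r}\},\qquad\bar T=\frac1p\sum_iT_i.$$

The variable $q_i$ depends on $(V,\omega)$ only through $(v_i,\omega_i)$. So, given $(\theta,y)$, the $T_i$ are independent, identically distributed and bounded by $p^r$.

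Their conditional mean is unchanged when the same orthogonal map is applied to $\theta$ and $y$. It is therefore a function of $(|\theta|,|y|,\langle\theta,y\rangle)$, and equals the conditional mean given this triple. The triple is $\mathcal H$-measurable and $\mathbb E[T_i\mid\mathcal H]\leqslant1$, so this mean is at most $1$. The conditional variance is then at most $p^r$. It follows that

$$\mathbb E(\bar T-1)_+\leqslant p^{(r-1)/2}\to0. \tag{17}$$

*Step 4: conclusion.* Fix $V$, and suppose that some estimator, which may depend on $V$, attains $c$. By sufficiency, we may take it to be a function of $\hat\beta$ and of an independent randomisation.

Uniformly in $V$ and $i$, we have $\mathbb P(\beta_i\geqslant c\mid V)\to1$. So (3) gives $\mathbb P(i\in\hat{\mathcal A}\mid V)\geqslant3/4-o(1)$. Conditioning on $\mathcal H$ gives

$$\mathbb E[T_i\mathbf 1\{i\in\hat{\mathcal A}\}\mid V]=\mathbb P(i\in\hat{\mathcal A},\ q_i\geqslant p^{-r}\mid V).$$

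Since $T_i=0$ for $i\in\mathcal A$, we also have

$$\frac1p\sum_{i\in\hat{\mathcal A}}T_i\leqslant\mathbf 1\{\hat{\mathcal A}\not\subset\mathcal A\}+(\bar T-1)_+.$$

Taking expectations given $V$ and using (2), we obtain

$$\frac12-o(1)\leqslant\frac1p\sum_i\mathbb P(q_i<p^{-r}\mid V)+\mathbb E[(\bar T-1)_+\mid V].$$

The right side does not depend on the estimator. By (16) and (17), it tends to zero in probability. Hence, with probability tending to one, no estimator attains $c$. Letting $a_1$ tend to $1-\gamma$ completes the proof. □

## References

Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *The Annals of Statistics* 46, 1837–1875.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics* 22, 238–270.

Fan, J., X. Han, and W. Gu (2012). Estimating false discovery proportion under arbitrary covariance dependence. *Journal of the American Statistical Association* 107, 1019–1035.

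Finner, H. and K. Strassburger (2002). The partitioning principle: a powerful tool in multiple decision theory. *The Annals of Statistics* 30, 1194–1213.

Frankl, P. and V. Rödl (1987). Forbidden intersections. *Transactions of the American Mathematical Society* 300, 259–286.

Fromont, M., M. Lerasle, and P. Reynaud-Bouret (2016). Family-wise separation rates for multiple testing. *The Annals of Statistics* 44, 2533–2563.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jia, J. and K. Rohe (2012). Preconditioning to comply with the irrepresentable condition. arXiv:1208.5584.

Juditsky, A. and A. Nemirovski (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics* 14, 458–502.

Lehmann, E. L., J. P. Romano, and J. P. Shaffer (2005). On optimality of stepdown and stepup multiple test procedures. *The Annals of Statistics* 33, 1084–1108.

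Meinshausen, N., M. H. Maathuis, and P. Bühlmann (2011). Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *The Annals of Statistics* 39, 3369–3391.

Micciancio, D. and O. Regev (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing* 37, 267–302.

Rosset, S., R. Heller, A. Painsky, and E. Aharoni (2018). Optimal and maximin procedures for multiple testing problems. arXiv:1804.10256.

Rudra, A. and M. Wootters (2014). Every list-decodable code for high noise has abundant near-optimal rate puncturings. In *Proceedings of the 46th ACM Symposium on Theory of Computing*.

Shaffer, J. P. (1986). Modified sequentially rejective multiple test procedures. *Journal of the American Statistical Association* 81, 826–831.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

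Tardivel, P. J. C., R. Servien, and D. Concordet. Non-asymptotic active set properties of lasso-type estimators in small-dimension. Preprint.

Tardivel, P. J. C., R. Servien, and D. Concordet (2021). Powerful multiple testing procedures derived from hyperrectangular confidence regions having a minimal volume. *Journal de la Société Française de Statistique* 162(1).

Whiteley, W. (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry* 4, 75–95.

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
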